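\documentclass[a4paper,11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,braket}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{lemma*}{Lemma}

\DeclarePairedDelimiter\ceil{\lceil}{\rceil}
\newcommand{\cova}{\overset{\mathrm{cov}}{\succ}_{\mathrm{a}}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Smooth Metric Adjusted Skew Information Rates\\ from a Speed Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Smooth metric adjusted skew information rates are asymptotic measures of time-translation asymmetry. Yamaguchi and Tajima proved that, up to normalization, they lie between the distillable coherence and the coherence cost. The difficult step is their evaluation on i.i.d.\ pure states. We give a short proof of this step for every regular standard monotone function. It rests on one speed limit, obtained from the triangle inequality for the Hilbert--Schmidt norm. The pure state needs only a finite energy variance, so the periodicity and third-moment assumptions of the original theorem are removed.
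\end{abstract}

\section{Introduction}

A conservation law restricts what can be measured \cite{Wigner,ArakiYanase}. This fact led Wigner and Yanase \cite{WignerYanase} to quantify how far a state is from commuting with a conserved observable. Hansen \cite{Hansen} placed their quantity in a family, the metric adjusted skew informations, with one member for each regular monotone metric in Petz's classification \cite{Petz}.

The resource theory of asymmetry \cite{GourSpekkens} gives this family an operational role, because no member increases under a covariant channel \cite{Zhang,Takagi}. For many copies, however, a vanishing error in trace distance can change the skew information per copy by an unbounded amount \cite{GMS,Marvian22}. Yamaguchi and Tajima \cite{YT} resolved this problem by minimizing over a small ball of states before taking the rate. They showed that the resulting rates are asymptotically monotone, that they equal the energy variance per copy on i.i.d.\ pure states, and hence that they bound the coherence cost and the distillable coherence.

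Nearly all the work lies in the second statement. Its proof in Ref.~\cite{YT} has three stages. A nearly pure state is first replaced by its dominant eigenvector, extending an estimate of Marvian \cite{Marvian20}. The energy distribution is then approximated in total variation by a translated Poisson distribution \cite{Barbour}, which calls for a period and a finite third moment. Finally, a lower bound on the variance of every distribution close to a Poisson distribution is derived with Stirling's formula and tail estimates. For finite-dimensional systems, related bounds near i.i.d.\ states were later obtained for quantum geometric tensors of pure states \cite{YMST} and of mixed states \cite{YT26}; see also Ref.~\cite{KaziMarvian} for qubits. These later results go in directions that we do not pursue, and our comparison of proofs is with Refs.~\cite{YT,Marvian22} only.

In this paper, we replace all three stages by one elementary inequality, Lemma~\ref{lem:speed}. Near a pure state, every metric adjusted skew information bounds the Hilbert--Schmidt speed of the state, with a constant that tends to the optimal one. A state close to $\psi^{\otimes n}$ must travel almost as far as $\psi^{\otimes n}$ does in a time of order $1/\sqrt n$. Its speed, and therefore its skew information, cannot be small. The only asymptotic fact needed is $(1-x/n+o(1/n))^n\to e^{-x}$.

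The closest earlier idea is due to Marvian \cite[Appendix~D]{Marvian22}, who compared time-evolved states in the Bures distance to prove i.i.d.\ monotonicity of the symmetric logarithmic derivative (SLD) Fisher information. That argument concerns the largest member of the family. Transferring it to the member labeled by $f$ through the general comparison inequality \cite{GII} costs a factor $2f(0)$, which is less than one outside the SLD case. Our other ingredients also have precedents. Speed limits go back to Mandelstam and Tamm \cite{MT}, and Hilbert--Schmidt speeds appear in Ref.~\cite{Campaioli}. Girolami \cite{Girolami} bounded the Wigner--Yanase skew information from below by a commutator norm. Characteristic functions at the scale $1/\sqrt n$ give converse bounds for entanglement in Ref.~\cite{Ao}. Monotonicity of $f$ is used in Ref.~\cite{YT} to estimate the matrix elements involving the dominant eigenvector. What we add is the observation that a single such estimate covers \emph{all} matrix elements at once, and that the resulting Hilbert--Schmidt bound loses nothing in the limit.

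The paper proceeds as follows. Section~\ref{sec:rta} fixes the setting. Section~\ref{sec:rates} states the two theorems on the smooth rates and the speed limit. Section~\ref{sec:cost} derives the bounds on the coherence cost and the distillable coherence, and Sec.~\ref{sec:app} gives two applications. The new proof is contained entirely in Appendix~\ref{app:iid}. Appendices~\ref{app:mono} and \ref{app:review} supply the known monotonicity arguments, so that no result of Ref.~\cite{YT} is assumed. Theorems~\ref{thm:mono}, \ref{thm:iid} and \ref{thm:cost} carry the same numbers as their counterparts there.

\section{Resource theory of asymmetry}\label{sec:rta}

\subsection{Definition}

A system is a separable Hilbert space with a self-adjoint Hamiltonian $H$. We write $\rho_t\coloneqq e^{-\ii Ht}\rho e^{\ii Ht}$, and $\psi\coloneqq\ket\psi\bra\psi$ for a unit vector $\ket\psi$. A state is symmetric if $\rho_t=\rho$ for all $t$. A channel $\mathcal E$ is covariant if $\mathcal E(\rho_t)=\mathcal E(\rho)_t$ for all $\rho$ and $t$, where the output evolves under its own Hamiltonian $H'$.

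Let $D(\rho,\sigma)\coloneqq\frac12\|\rho-\sigma\|_1$, and let $B^\epsilon(\rho)$ be the set of states $\sigma$ with $D(\rho,\sigma)\le\epsilon$. Hats denote sequences, as in $\widehat\rho=\{\rho_m\}_m$ and $\widehat H=\{H_m\}_m$. The relation
\begin{equation}
(\widehat\rho,\widehat H)\cova(\widehat\sigma,\widehat{H'})
\end{equation}
means that for each $\epsilon>0$ some covariant channels $\mathcal E_m$ achieve $\limsup_{m}D(\mathcal E_m(\rho_m),\sigma_m)\le\epsilon$.

For $n$ copies of a system, $H_{\mathrm{iid},n}$ is the sum of the $n$ single-copy Hamiltonians. For $R>0$ we set
\begin{equation}
\widehat\psi_{\mathrm{iid}}(R)\coloneqq\{\psi^{\otimes\ceil{Rm}}\}_m,\qquad
\widehat H_{\mathrm{iid}}(R)\coloneqq\{H_{\mathrm{iid},\ceil{Rm}}\}_m .
\end{equation}

\subsection{Metric adjusted skew informations as asymmetry measures}

Throughout, $f$ is a regular standard monotone function. That is, $f:(0,\infty)\to(0,\infty)$ is operator monotone, $f(x)=xf(1/x)$, $f(1)=1$, and $f(0)\coloneqq\lim_{x\to0^+}f(x)>0$. The associated mean
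\begin{equation}
M_f(x,y)\coloneqq yf(x/y),
\end{equation}
extended continuously to $x,y\ge0$, is symmetric. It is nondecreasing in $x$, and hence also in $y$.

For $\rho=\sum_i\lambda_i\ket i\bra i$, the metric adjusted skew information \cite{Hansen} is
\begin{equation}\label{eq:def}
I^f(\rho,H)\coloneqq\frac{f(0)}2\sum_{i,j}\frac{|\braket{i|\dot\rho|j}|^2}{M_f(\lambda_i,\lambda_j)},\qquad
\dot\rho\coloneqq\frac{\dd\rho_t}{\dd t}\bigg|_{t=0}.
\end{equation}
Terms with $\lambda_i=\lambda_j=0$ have zero numerator and are omitted. For bounded $H$ we have $\dot\rho=-\ii[H,\rho]$, so the numerators take the familiar form $(\lambda_i-\lambda_j)^2|\braket{i|H|j}|^2$. For unbounded $H$ the derivative is taken in trace norm, and $I^f\coloneqq\infty$ if it does not exist.

We use two standard properties. First, if $\ket\psi$ is in the domain of $H$, then $M_f(0,1)=f(0)$ gives
\begin{equation}\label{eq:pure}
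I^f(\psi,H)=\Var(\psi,H)\coloneqq\|H\ket\psi\|^2-\braket{\psi|H|\psi}^2 .
\end{equation}
Second, every covariant channel $\mathcal E$ satisfies \cite{Petz,Zhang,Takagi}
\begin{equation}\label{eq:dpi}
I^f(\mathcal E(\rho),H')\le I^f(\rho,H).
\end{equation}
Appendix~\ref{app:review} recalls a proof of Eq.~\eqref{eq:dpi} that covers infinite dimensions. This inequality is not needed for Theorem~\ref{thm:iid}.

\section{Smooth metric adjusted skew information rates}\label{sec:rates}

Following Ref.~\cite{YT}, for $\epsilon\in(0,1]$ let
\begin{equation}
I^f_\epsilon(\rho,H)\coloneqq\inf_{\sigma\in B^\epsilon(\rho)}I^f(\sigma,H),
\end{equation}
and define the rates
\begin{align}
I^f_+(\widehat\rho,\widehat H)&\coloneqq\lim_{\epsilon\to0^+}\limsup_{m\to\infty}\frac1mI^f_\epsilon(\rho_m,H_m),\\
I^f_-(\widehat\rho,\widehat H)&\coloneqq\lim_{\epsilon\to0^+}\liminf_{m\to\infty}\frac1mI^f_\epsilon(\rho_m,H_m).
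\end{align}
The outer limits exist in $[0,\infty]$ because $I^f_\epsilon$ is nonincreasing in $\epsilon$.

The first theorem says that these rates are asymptotic asymmetry measures. Its proof in Ref.~\cite{YT} is already short, and Appendix~\ref{app:mono} gives the same argument.

\begin{theorem}\label{thm:mono}
If $(\widehat\rho,\widehat H)\cova(\widehat\sigma,\widehat{H'})$, then $I^f_\pm(\widehat\rho,\widehat H)\ge I^f_\pm(\widehat\sigma,\widehat{H'})$ for each choice of sign. Both rates vanish on sequences of symmetric states.
\end{theorem}

The second theorem is the one whose proof we simplify.

\begin{theorem}\label{thm:iid}
Let $\psi$ be a pure state with finite energy variance $V\coloneqq\Var(\psi,H)$, and let $R>0$. Then
\begin{equation}\label{eq:iid}
I^f_\pm\bigl(\widehat\psi_{\mathrm{iid}}(R),\widehat H_{\mathrm{iid}}(R)\bigr)
=\lim_{m\to\infty}\frac1mI^f\bigl(\psi^{\otimes\ceil{Rm}},H_{\mathrm{iid},\ceil{Rm}}\bigr)
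=R\,I^f(\psi,H)=RV .
\end{equation}
More precisely, for $0<\epsilon\le1/3$,
\begin{equation}\label{eq:explicit}
\liminf_{n\to\infty}\frac1nI^f_\epsilon(\psi^{\otimes n},H_{\mathrm{iid},n})\ge\frac{f(0)}{f(\epsilon)}\bigl(1-2\epsilon^{2/3}\bigr)^2\,V .
\end{equation}
\end{theorem}

Reference~\cite{YT} proves Eq.~\eqref{eq:iid} when $\psi$ has period $2\pi$ and $\braket{\psi||H|^3|\psi}<\infty$. Such a state has finite variance, so that result is included. Equation~\eqref{eq:explicit} also gives Lemma~3 of Ref.~\cite{YT}, with the explicit error function
\begin{equation}
\delta^f(\epsilon)=RV\left[1-\frac{f(0)}{f(\epsilon)}\bigl(1-2\epsilon^{2/3}\bigr)^2\right].
\end{equation}

Theorem~\ref{thm:iid} follows from a one-shot inequality that makes no reference to product states. Both are proved in Appendix~\ref{app:iid}.

\begin{lemma}[Speed limit]\label{lem:speed}
For every pure state $\Psi$, Hamiltonian $H$, $\epsilon\in(0,1]$ and $t>0$,
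\begin{equation}\label{eq:speed}
\sqrt{1-|\braket{\Psi|e^{-\ii Ht}|\Psi}|^2}\;\le\;2\epsilon+t\sqrt{\frac{f(\epsilon)}{f(0)}\,I^f_\epsilon(\Psi,H)} .
\end{equation}
\end{lemma}

The left-hand side is the distance that $\Psi$ travels in time $t$. The right-hand side is the length of a detour: step to a nearby state, follow its evolution, and step back. The speed at $t=0$ is unstable under small perturbations of the state, but the distance covered in a finite time changes by at most $2\epsilon$. For $n$ copies and $t$ of order $1/\sqrt n$, this distance has a nonzero limit when $V>0$, so the error $2\epsilon$ becomes negligible as $\epsilon\to0$.

\section{Smooth rates and the asymptotic conversion theory}\label{sec:cost}

\subsection{Coherence cost and distillable coherence}

The reference resource is the qubit state $\ket{\phi_{\mathrm{coh}}}=(\ket0+\ket1)/\sqrt2$ with Hamiltonian $H_{\mathrm{coh}}=\ket1\bra1$. Its variance is $1/4$. Let $\mathsf C(R)$ denote the i.i.d.\ sequence of these states and Hamiltonians at rate $R$. The coherence cost and the distillable coherence are
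\begin{align}
C_{\mathrm{cost}}(\widehat\rho,\widehat H)&\coloneqq\inf\bigl\{R>0\bigm|\mathsf C(R)\cova(\widehat\rho,\widehat H)\bigr\},\\
C_{\mathrm{dist}}(\widehat\rho,\widehat H)&\coloneqq\sup\bigl\{R>0\bigm|(\widehat\rho,\widehat H)\cova\mathsf C(R)\bigr\},
\end{align}
with $\inf\emptyset=\infty$ and $\sup\emptyset=0$.

\subsection{Bounds from the smooth rates}

As in Ref.~\cite{YT}, where the reasoning is credited to Lieb and Yngvason \cite{LY}, the two theorems above combine to give the operational bounds.

\begin{theorem}\label{thm:cost}
All sequences of states $\widehat\rho$ and Hamiltonians $\widehat H$ satisfy
\begin{equation}
C_{\mathrm{cost}}(\widehat\rho,\widehat H)\ge4I^f_+(\widehat\rho,\widehat H)\ge4I^f_-(\widehat\rho,\widehat H)\ge C_{\mathrm{dist}}(\widehat\rho,\widehat H).
\end{equation}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:iid} gives $4I^f_\pm(\mathsf C(R))=R$. By Theorem~\ref{thm:mono}, every $R$ admitted in the definition of $C_{\mathrm{cost}}$ is at least $4I^f_+(\widehat\rho,\widehat H)$, and every $R$ admitted in the definition of $C_{\mathrm{dist}}$ is at most $4I^f_-(\widehat\rho,\widehat H)$. The middle inequality is $\limsup\ge\liminf$.
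\end{proof}

\section{Applications}\label{sec:app}

\subsection{Converse bound for pure states}

Let $\psi$ and $\phi$ be pure states of finite energy variance with respect to $H$ and $H'$. If copies of $\psi$ can be converted asymptotically into copies of $\phi$ at rate $R$, then Theorems~\ref{thm:mono} and \ref{thm:iid} give
\begin{equation}
R\Var(\phi,H')\le\Var(\psi,H).
\end{equation}
This recovers the converse bound of Ref.~\cite{Marvian22}. It holds here for unbounded Hamiltonians and aperiodic states as well.

\subsection{Pure states beyond the i.i.d.\ regime}

Lemma~\ref{lem:speed} depends on the state only through its energy distribution on the left-hand side. Independence can therefore be replaced by any limit law for the energy fluctuations.

\begin{corollary}
Let $E_m$ be the outcome of measuring $H_m$ in a pure state $\psi_m$. Suppose that, for some real constants $a_m$, the variables $(E_m-a_m)/\sqrt m$ converge in distribution to a real random variable $Z$. Then
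\begin{equation}
\tfrac14C_{\mathrm{cost}}(\widehat\psi,\widehat H)\ge I^f_-(\widehat\psi,\widehat H)\ge\Var(Z),
\end{equation}
where $\Var(Z)$ may be infinite.
\end{corollary}

\begin{proof}
Let $Z'$ be an independent copy of $Z$, and fix $s>0$. At $t=s/\sqrt m$, the quantity $|\braket{\psi_m|e^{-\ii H_mt}|\psi_m}|^2$ tends to $\mathbb E\cos(s(Z-Z'))$. Letting $m\to\infty$ and then $\epsilon\to0$ in Eq.~\eqref{eq:speed} gives
\begin{equation}
I^f_-(\widehat\psi,\widehat H)\ge\mathbb E\,\frac{1-\cos(s(Z-Z'))}{s^2}.
\end{equation}
By Fatou's lemma, the lower limit of the right-hand side as $s\to0$ is at least $\frac12\mathbb E(Z-Z')^2=\Var(Z)$. The bound on the cost follows from Theorem~\ref{thm:cost}.
\end{proof}

\section{Conclusions}

We have reproved the three theorems of Ref.~\cite{YT}. The i.i.d.\ formula, on which the operational bounds depend, now follows from a bound on the denominators in Eq.~\eqref{eq:def} and a triangle inequality. It holds for every pure state of finite energy variance and comes with an explicit error term. Operator monotonicity plays no role in this step: the proof uses only that $M_f$ is symmetric and nondecreasing and that $f(\epsilon)\to f(0)>0$.

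Purity of the center of the ball is essential to the argument. We do not evaluate the rates on i.i.d.\ mixed states, and we do not treat the matrix-valued measures needed for larger symmetry groups \cite{YMST,YT26}. It would be interesting to know whether a similar finite-time argument applies in those settings.

\begin{thebibliography}{99}
\bibitem{Wigner} E.~P. Wigner, Z. Phys. \textbf{133}, 101 (1952).
\bibitem{ArakiYanase} H. Araki and M.~M. Yanase, Phys. Rev. \textbf{120}, 622 (1960).
\bibitem{WignerYanase} E.~P. Wigner and M.~M. Yanase, Proc. Natl. Acad. Sci. USA \textbf{49}, 910 (1963).
\bibitem{Hansen} F. Hansen, \emph{Metric adjusted skew information}, Proc. Natl. Acad. Sci. USA \textbf{105}, 9909 (2008).
\bibitem{Petz} D. Petz, \emph{Monotone metrics on matrix spaces}, Linear Algebra Appl. \textbf{244}, 81 (1996).
\bibitem{GourSpekkens} G. Gour and R.~W. Spekkens, New J. Phys. \textbf{10}, 033023 (2008).
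\bibitem{Zhang} C. Zhang \emph{et al.}, Phys. Rev. A \textbf{96}, 042327 (2017).
\bibitem{Takagi} R. Takagi, \emph{Skew informations from an operational view via resource theory of asymmetry}, Sci. Rep. \textbf{9}, 14562 (2019).
\bibitem{GMS} G. Gour, I. Marvian, and R.~W. Spekkens, Phys. Rev. A \textbf{80}, 012307 (2009).
\bibitem{Marvian22} I. Marvian, \emph{Operational interpretation of quantum Fisher information in quantum thermodynamics}, Phys. Rev. Lett. \textbf{129}, 190502 (2022); arXiv:2112.04694.
\bibitem{YT} K. Yamaguchi and H. Tajima, \emph{Smooth metric adjusted skew information rates}, Quantum \textbf{7}, 1012 (2023); arXiv:2211.12522.
\bibitem{Marvian20} I. Marvian, \emph{Coherence distillation machines are impossible in quantum thermodynamics}, Nat. Commun. \textbf{11}, 25 (2020).
\bibitem{Barbour} A.~D. Barbour and V. \v{C}ekanavi\v{c}ius, Ann. Probab. \textbf{30}, 509 (2002).
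\bibitem{YMST} K. Yamaguchi, Y. Mitsuhashi, T. Shitara, and H. Tajima, \emph{Quantum geometric tensor determines the pure-state i.i.d.\ conversion rate in the resource theory of asymmetry for any compact Lie group}, arXiv:2411.04766.
\bibitem{YT26} K. Yamaguchi and H. Tajima, \emph{Quantifying symmetry breaking with metric adjusted quantum geometric tensors}, arXiv:2609.11926.
\bibitem{KaziMarvian} S. Kazi and I. Marvian, \emph{Optimal linear-rate conversion of unknown mixed qubit states via SWAP tests}, arXiv:2609.17311.
\bibitem{GII} P. Gibilisco, D. Imparato, and T. Isola, \emph{Inequalities for quantum Fisher information}, Proc. Amer. Math. Soc. \textbf{137}, 317 (2009).
\bibitem{MT} L. Mandelstam and I. Tamm, J. Phys. (USSR) \textbf{9}, 249 (1945).
\bibitem{Campaioli} F. Campaioli, F.~A. Pollock, F.~C. Binder, and K. Modi, \emph{Tightening quantum speed limits for almost all states}, Phys. Rev. Lett. \textbf{120}, 060409 (2018).
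\bibitem{Girolami} D. Girolami, Phys. Rev. Lett. \textbf{113}, 170401 (2014).
\bibitem{Ao} J. Ao, A. Philip, and A. Streltsov, \emph{Entanglement entropy is not all you need: Asymptotic conversion without communication}, arXiv:2612.36987.
\bibitem{LY} E.~H. Lieb and J. Yngvason, Proc. R. Soc. A \textbf{469}, 20130408 (2013).
\bibitem{KuboAndo} F. Kubo and T. Ando, \emph{Means of positive linear operators}, Math. Ann. \textbf{246}, 205 (1980).
\end{thebibliography}

\appendix

\section{Monotonicity of the smooth rates}\label{app:mono}

\begin{proof}[Proof of Theorem~\ref{thm:mono}]
Fix $\epsilon\in(0,1/2]$ and choose covariant channels with $D(\mathcal E_m(\rho_m),\sigma_m)\le\epsilon$ for all large $m$. For such $m$, contractivity of $D$ and the triangle inequality show that $\mathcal E_m$ maps $B^\epsilon(\rho_m)$ into $B^{2\epsilon}(\sigma_m)$. Equation~\eqref{eq:dpi} then gives
\begin{equation}
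I^f_\epsilon(\rho_m,H_m)\ge I^f_{2\epsilon}(\sigma_m,H'_m).
\end{equation}
Divide by $m$, take the upper or lower limit, and let $\epsilon\to0$. For a symmetric state, $\dot\rho=0$, and so $0\le I^f_\epsilon\le I^f=0$.
\end{proof}

\section{Smooth rates in the i.i.d.\ regime}\label{app:iid}

We work with the normalized Hilbert--Schmidt distance
\begin{equation}
d(\rho,\sigma)\coloneqq\|\rho-\sigma\|_2/\sqrt2 ,
\end{equation}
which is unitarily invariant. For pure states, $d(\Psi,\Phi)^2=1-|\braket{\Psi|\Phi}|^2$. In general $d\le D$, because the positive and negative parts of $\rho-\sigma$ are orthogonal and each has trace $D(\rho,\sigma)$.

\begin{lemma*}[Restatement of Lemma~\ref{lem:speed}]
For every pure state $\Psi$, Hamiltonian $H$, $\epsilon\in(0,1]$ and $t>0$,
\begin{equation*}
d(\Psi,\Psi_t)\le2\epsilon+t\sqrt{\frac{f(\epsilon)}{f(0)}\,I^f_\epsilon(\Psi,H)} .
\end{equation*}
\end{lemma*}

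\begin{proof}
Take $\sigma=\sum_i\lambda_i\ket i\bra i\in B^\epsilon(\Psi)$ with $I^f(\sigma,H)<\infty$; if there is none, the claim is trivial. The largest eigenvalue satisfies $\lambda_0\ge\braket{\Psi|\sigma|\Psi}\ge1-\epsilon$, so every other eigenvalue is at most $\epsilon$. Hence
\begin{equation}
M_f(\lambda_i,\lambda_j)\le M_f(\epsilon,1)=f(\epsilon)\qquad\text{for all }(i,j)\ne(0,0).
\end{equation}
The remaining entry $\braket{0|\dot\sigma|0}$ vanishes, since $\braket{0|\sigma_t|0}$ is maximal at $t=0$. The definition \eqref{eq:def} therefore gives
\begin{equation}\label{eq:hs}
I^f(\sigma,H)\ge\frac{f(0)}{f(\epsilon)}\cdot\frac{\|\dot\sigma\|_2^2}{2}.
\end{equation}
The curve $\sigma_t$ has constant Hilbert--Schmidt speed $\|\dot\sigma\|_2$, so
\begin{equation}\label{eq:triangle}
d(\Psi,\Psi_t)\le d(\Psi,\sigma)+d(\sigma,\sigma_t)+d(\sigma_t,\Psi_t)\le2\epsilon+t\,\frac{\|\dot\sigma\|_2}{\sqrt2}.
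\end{equation}
Insert Eq.~\eqref{eq:hs} into Eq.~\eqref{eq:triangle} and take the infimum over $\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iid}]
Equation~\eqref{eq:pure} and additivity of the variance give
\begin{equation}\label{eq:upper}
0\le I^f_\epsilon(\psi^{\otimes n},H_{\mathrm{iid},n})\le I^f(\psi^{\otimes n},H_{\mathrm{iid},n})=nV .
\end{equation}
This settles the case $V=0$, so assume $V>0$. Since the second moment is finite, $|\braket{\psi|e^{-\ii Ht}|\psi}|^2=1-Vt^2+o(t^2)$ as $t\to0$. For fixed $s>0$ and $t=s/\sqrt{nV}$, it follows that
\begin{equation}
|\braket{\psi^{\otimes n}|e^{-\ii H_{\mathrm{iid},n}t}|\psi^{\otimes n}}|^2=\left(1-\frac{s^2}n+o\Bigl(\frac1n\Bigr)\right)^n\longrightarrow e^{-s^2}.
\end{equation}
Lemma~\ref{lem:speed} with $\Psi=\psi^{\otimes n}$ now yields
\begin{equation}\label{eq:lower}
\liminf_{n\to\infty}\sqrt{\frac{I^f_\epsilon(\psi^{\otimes n},H_{\mathrm{iid},n})}{nV}}\ge\sqrt{\frac{f(0)}{f(\epsilon)}}\;\frac{\sqrt{1-e^{-s^2}}-2\epsilon}{s}.
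\end{equation}
The right-hand side tends to $1$ when we let $\epsilon\to0$ and then $s\to0$. Together with Eq.~\eqref{eq:upper} and $\ceil{Rm}/m\to R$, this proves Eq.~\eqref{eq:iid}.

For the explicit bound, $1-e^{-s^2}=2e^{-s^2/2}\sinh(s^2/2)\ge s^2e^{-s^2/2}$ shows that the last fraction in Eq.~\eqref{eq:lower} is at least $1-s^2/4-2\epsilon/s$. At $s=2\epsilon^{1/3}$ this equals $1-2\epsilon^{2/3}$, which is positive for $\epsilon\le1/3$. Squaring gives Eq.~\eqref{eq:explicit}.
\end{proof}

\section{Review of the monotonicity of metric adjusted skew informations}\label{app:review}

For completeness, we recall the standard argument for Eq.~\eqref{eq:dpi}, in a form valid on separable Hilbert spaces. Nothing in this appendix is new.

By L\"owner's theorem \cite{KuboAndo}, every positive operator monotone function $g$ on $(0,\infty)$ with $g(1)=1$ can be written as $g(x)=\int x\,(qx+1-q)^{-1}\dd\mu(q)$ for a probability measure $\mu$ on $[0,1]$. Applying this to $g(x)=1/f(1/x)=x/f(x)$ gives (see also \cite{Hansen})
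\begin{equation}\label{eq:loewner}
\frac1{M_f(x,y)}=\int\frac{\dd\mu(q)}{qx+(1-q)y}.
\end{equation}
By monotone convergence this holds for all $x,y\ge0$ that are not both zero. Since $M_f(0,1)=M_f(1,0)=f(0)>0$, the measure $\mu$ gives no weight to $q=0$ or $q=1$.

For $0<q<1$, completing the square in each matrix element shows that
\begin{equation}\label{eq:variational}
\sum_{i,j}\frac{|\braket{i|\dot\rho|j}|^2}{q\lambda_i+(1-q)\lambda_j}
=\sup_{X}\Bigl\{2\operatorname{Re}\Tr(X^\dagger\dot\rho)-q\Tr(\rho XX^\dagger)-(1-q)\Tr(\rho X^\dagger X)\Bigr\},
\end{equation}
where $X$ ranges over bounded operators. The supremum is approached by operators with finitely many nonzero entries in the eigenbasis of $\rho$.

Suppose that $I^f(\rho,H)<\infty$, since otherwise there is nothing to prove. Covariance implies that the derivative of $\mathcal E(\rho)_t$ at $t=0$ is $\mathcal E(\dot\rho)$. The adjoint map $\mathcal E^*$ is unital and completely positive, so $Y\coloneqq\mathcal E^*(X)$ satisfies the Kadison--Schwarz inequalities $Y^\dagger Y\le\mathcal E^*(X^\dagger X)$ and $YY^\dagger\le\mathcal E^*(XX^\dagger)$. The expression in braces for the pair $(\mathcal E(\rho),X)$ is therefore at most its value for $(\rho,Y)$. Hence Eq.~\eqref{eq:variational} does not increase under $\mathcal E$, and integration over $q$ with Eq.~\eqref{eq:loewner} gives Eq.~\eqref{eq:dpi}.

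\end{document}
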